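\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}

\title{The sharp loss of smoothness in local transfer learning between data spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning can be modeled as the lifting of a function from one data space to another. Here a data space is a metric measure space with an orthonormal system whose heat kernel obeys a Gaussian bound. Mhaskar and O'Dowd proved that local smoothness $\gamma$ on the base space yields local smoothness $\gamma-(Q-q_2)$ on the target space, where $Q$ is the growth exponent of an absolute spectral sum and $q_2$ is a volume exponent. We show that $Q-q_2$ can be replaced by the growth exponent $\rho$ of the $L^1$ norm of the joint heat kernel, which is never larger and can be much smaller. The price is a factor $(\log n)^{\rho/2}$ in the degree of approximation. This factor is sharp for every $\rho>0$, and is absent for the usual joint eigenvalues. We need neither partitions of unity nor a product assumption, and polynomials need to be preserved only approximately. When the joint eigenvalues are comparable to the sums of the individual ones, we obtain necessary and sufficient conditions for a prescribed loss of smoothness.
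\end{abstract}

\section{Introduction}\label{sec:intro}

A central task in machine learning is to approximate a function from its samples at points of a high dimensional space. One way to make this task tractable is to suppose that the points lie on a manifold of low dimension, and to work with the eigenfunctions of a Laplacian on that manifold \cite{BN,CL}. Maggioni and Mhaskar \cite{MM} used localized kernels to build an approximation theory in this setting. The theory needs only a bound on the measure of balls and a Gaussian bound on the heat kernel. A structure with these two properties is called a \emph{data space} \cite{M20}.

In transfer learning, what has been learned on one data set is to be used on another. Following the work of Coifman and Hirn \cite{CH} on changing data, Mhaskar \cite{M18} studied the \emph{lifting} of a function from a base data space to a target data space through a matrix of connection coefficients. The inversion of a Radon transform can be viewed in the same way. Since the function is often observed only on a part of the base space, Mhaskar and O'Dowd \cite{MO} developed a local theory. Their main theorem (see also \cite[Theorem~3.4.1]{OD}) is the strongest result of this kind known to us. It says that a function of smoothness $\gamma>Q-q_2$ near a set $A$ can be lifted to a corresponding set $B$, where the lifted function has smoothness $\gamma-(Q-q_2)$. The exponents $Q$ and $q_2$ are recalled in Definition~\ref{def:joint}. The hypotheses include an exact polynomial preservation condition, smooth partitions of unity on both spaces, and the strong product assumption on the target space.

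The exponent $Q$ describes a sum of absolute values, so it ignores all cancellation. The purpose of this paper is to identify the quantity that does govern the loss of smoothness. It is the rate $t^{-\rho/2}$ at which the $L^1$ norm of the joint heat kernel grows on $B$ as $t\to0$. Our results are the following.
\begin{enumerate}
\item The loss $Q-q_2$ can be replaced by $\rho$, with a factor $(\log n)^{\rho/2}$ in the degree of approximation (Theorem~\ref{thm:main}). The logarithm is absent for the joint eigenvalues used in the examples of \cite{MO}. It is also absent for the choice $\rho=Q-q_2$, which is always admissible, so that the theorem of \cite{MO} is a special case. For the inverse Funk--Radon transform on a sphere of odd dimension $q$, the loss drops from $3(q-1)/2$ to the correct value $q-1$.
\item Partitions of unity and product assumptions are not needed, either for lifting or for the characterization of local smoothness on one space (Theorem~\ref{thm:local}). Polynomial preservation is relaxed to a decay condition which holds, for example, for two smooth metrics in the setting of Coifman and Hirn.
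\item If the joint eigenvalues are comparable to the sums of the individual ones, then the least possible $\rho$ is the exact threshold for the existence of the lifting, and our conditions are necessary as well as sufficient (Theorem~\ref{thm:converse}).
\item For every $\rho>0$, the factor $(\log n)^{\rho/2}$ is attained in a joint data space satisfying all the hypotheses of \cite{MO} (Theorem~\ref{thm:log}).
\end{enumerate}

Several ingredients are borrowed. The dyadic scheme is that of \cite{M18,MO}. Our cutoff construction follows the procedure of alternate cutting and smoothing due to Rogers, Strichartz and Teplyaev \cite[Theorem~2.2]{RST}. They smooth with the heat operator and lose some smoothness, which we avoid by using operators that reproduce polynomials. Our main estimate extrapolates a heat flow back to time zero. It rests on Markov's inequality, and the same principle underlies extrapolation from Chebyshev nodes in numerical analysis; see, e.g., \cite{LKW,ML}. The proof of Theorem~\ref{thm:log} uses a standard argument of Salem--Zygmund type \cite{SZ}.

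Section~\ref{sec:single} treats a single data space, and Section~\ref{sec:joint} treats joint data spaces. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The Appendix collects the classical facts that we use.

\section{Data spaces}\label{sec:single}

Let $(\XX,d)$ be a compact metric space with a Borel probability measure $\mu^*$. Let $0=\lambda_0\le\lambda_1\le\cdots$ tend to infinity, and let $\{\phi_k\}$ be real continuous functions, orthonormal in $L^2(\mu^*)$. Completeness is not assumed. We write
\[
\Pi_n=\mathsf{span}\{\phi_k:\lambda_k<n\},\qquad \hat f(k)=\int f\phi_k\,d\mu^*,\qquad \BB(K,r)=\{x:d(x,K)\le r\},
\]
and $\|f\|_K=\sup_{x\in K}|f(x)|$. Members of $\Pi_n$ are called (diffusion) polynomials.

\medskip
\noindent\textbf{The constant convention.} \emph{We write $a\ls b$ for $a\le cb$, and $a\sim b$ for $a\ls b\ls a$. The positive constants $c$ may depend on the spaces, the filter, and the fixed sets, radii and exponents in a statement. They do not depend on the function being approximated, on variable points, or on running parameters such as $n,m,u,t$. An estimate containing the letter $N$ is asserted for every $N>0$, with a constant depending on $N$.}

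\begin{definition}[\cite{M20,MO}]\label{def:space}
We call $\Xi=(\XX,d,\mu^*,\{\lambda_k\},\{\phi_k\})$ a \textbf{data space} with exponent $q\ge1$ if, for $x,y\in\XX$, $r>0$ and $0<t\le1$,
\[
\mu^*(\BB(x,r))\ls r^q,\qquad
\Big|\sum_k e^{-\lambda_k^2t}\phi_k(x)\phi_k(y)\Big|\ls t^{-q/2}\exp\big(-c\,d(x,y)^2/t\big).
\]
\end{definition}

In \cite{MO}, metric spheres are also required to have measure zero. This is true in our examples, but is not used. The basic example is a closed connected Riemannian manifold, with $\lambda_k^2$ and $\phi_k$ the eigenvalues and eigenfunctions of its Laplacian. Taking $x=y$ and $t=n^{-2}$ in the Gaussian bound, we get for $n\ge1$
\begin{equation}\label{eq:christoffel}
\sum_{\lambda_k<n}\phi_k(x)^2\ls n^q,\qquad \dim\Pi_n\ls n^q.
\end{equation}

\begin{definition}
The degree of approximation is $E_n(f)=\inf_{P\in\Pi_n}\|f-P\|_\XX$. For $\gamma>0$, the class $W_\gamma$ is the Banach space of $f\in C(\XX)$ with
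$\|f\|_{W_\gamma}=\|f\|_\XX+\sup_{n\ge1}n^\gamma E_n(f)<\infty$.
\end{definition}

By a \emph{filter} we mean an even, infinitely differentiable, compactly supported function $H:\RR\to\mathbb{C}$. For integrable $f$, set
\[
\Phi_n(H;x,y)=\sum_kH(\lambda_k/n)\phi_k(x)\phi_k(y),\qquad
\sigma_n(H;f)(x)=\int\Phi_n(H;x,y)f(y)\,d\mu^*(y).
\]

\begin{proposition}[{\cite{MM}, \cite[Theorem~4.3]{M18}}]\label{prop:loc}
For $S,L>0$ there is an integer $i$ such that every filter $H$ supported in $[-L,L]$ satisfies
\[
|\Phi_n(H;x,y)|\ls\|H\|_{C^i}\frac{n^q}{\max(1,(nd(x,y))^S)},\qquad x,y\in\XX,\ n\ge1.
\]
\end{proposition}

This is usually stated with an unspecified constant depending on $H$. The form above follows from the Banach--Steinhaus theorem in the Fr\'echet space of filters supported in $[-L,L]$. Summation over dyadic annuli gives $\int|\Phi_n(H;x,y)|\,d\mu^*(y)\ls\|H\|_{C^i}$. Hence, for fixed $\delta>0$ and with $i$ depending on $N$,
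\begin{equation}\label{eq:localop}
|\sigma_n(H;f)(x)|\ls\|H\|_{C^i}\big(\|f\|_{\BB(x,\delta)}+n^{-N}\|f\|_{L^1}\big),\qquad n\ge1.
\end{equation}

Fix a filter $h$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. When no filter is displayed, $h$ is meant. The operators $\sigma_n$, $n\ge1$, are uniformly bounded in the supremum norm and in $L^1$. They map into $\Pi_n$ and reproduce $\Pi_{n/2}$, so that
\begin{equation}\label{eq:nearbest}
\|f-\sigma_n(f)\|_\XX\ls E_{n/2}(f).
\end{equation}
We put $\tau_0=\sigma_1$ and $\tau_m=\sigma_{2^m}-\sigma_{2^{m-1}}$ for $m\ge1$, and measure smoothness on a set $K$ by
\[
\|f\|_{\gamma,K}=\|f\|_{L^1}+\sup_{m\ge0}2^{m\gamma}\|\tau_m(f)\|_K.
\]
Our first result describes local smoothness in an arbitrary data space. The corresponding characterization in \cite{M20,MO} requires a partition of unity and a product assumption.

\begin{theorem}\label{thm:local}
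Let $K\subseteq\XX$ be compact and nonempty, let $\gamma>0$, and let $f:\XX\to\RR$ be integrable. The following are equivalent, and imply $\|f\|_{\gamma,K}<\infty$.
\begin{enumerate}
\item[\rm(a)] On some neighborhood of $K$, $f$ agrees with a function in $W_\gamma$.
\item[\rm(b)] For some $\delta>0$, $\sup_{n\ge0}2^{n\gamma}\|f-\sigma_{2^n}(f)\|_{\BB(K,\delta)}<\infty$.
\item[\rm(c)] For every $s>0$, $f$ agrees on some neighborhood of $K$ with a function in $W_\gamma$ that vanishes outside $\BB(K,s)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:localclass}
In \cite{MO}, $f$ is said to have smoothness $\gamma$ at $x_0$ if $\phi f\in W_\gamma$ for all $\phi\in\bigcap_{\gamma'>0}W_{\gamma'}$ supported in some ball about $x_0$. A partition of unity supplies such a $\phi$ equal to $1$ near $x_0$. Then (a), and hence (b), holds with $K=\{x_0\}$. If this is so at every point of a compact set $A$, a finite covering gives $\|f\|_{\gamma,A}<\infty$. Thus our local hypothesis follows from that of \cite{MO}.
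\end{remark}

The \emph{strong product assumption} requires that $PP'\in\Pi_{cn}$ whenever $P,P'\in\Pi_n$. Without some such assumption, multiplication is not a suitable way to localize.

\begin{example}\label{ex:sine}
On $[0,\pi]$ take $d\mu^*=dx/\pi$, $\phi_k(x)=\sqrt2\sin((k+1)x)$ and $\lambda_k^2=k(k+2)$. These are the Jacobi trigonometric functions with parameters $(1/2,1/2)$. Odd reflection to the circle shows that this is a data space. Every function in $W_\gamma$ vanishes at $0$, so there is no smooth partition of unity. Further,
\[
\int_0^\pi\sin^2x\,\sin nx\,dx=-\frac{4}{n(n^2-4)}\qquad(n\text{ odd}).
\]
Since $|\hat g(k)|\le E_{\lambda_k}(g)$ for $k\ge1$, the square of the polynomial $\phi_0$ is not in $W_\gamma$ for any $\gamma>3$. Our results apply to this space nevertheless.
\end{example}

\section{Joint data spaces}\label{sec:joint}

Let $\Xi_i=(\XX_i,d_i,\mu_i^*,\{\lambda_{i,k}\},\{\phi_{i,k}\})$, $i=1,2$, be data spaces. The base space is $\Xi_2$, the target space is $\Xi_1$, and $q$ is the larger of their exponents. Neighborhoods in $\XX_i$ are denoted by $\BB_i$. Unless we say otherwise, $\hat f$, $\sigma_n$ and $\tau_m$ refer to $\Xi_2$.

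A \emph{joint distance} is a function $d_{1,2}:\XX_1\times\XX_2\to[0,\infty)$ that is $1$-Lipschitz in each variable. Let $\mathbf A=(A_{j,k})$ be a nonzero real matrix of \emph{connection coefficients}. Let $\mathbf L=(\ell_{j,k})$ be a matrix of nonnegative \emph{joint eigenvalues}, with finitely many entries below any given bound. We call a pair $(j,k)$ \emph{active} if $A_{j,k}\ne0$. The \emph{joint heat kernel} is
\[
K_t(x_1,x_2)=\sum_{j,k}e^{-t\ell_{j,k}^2}A_{j,k}\phi_{1,j}(x_1)\phi_{2,k}(x_2).
\]

\begin{definition}[\cite{M18,MO}]\label{def:joint}
We call $(\Xi_1,\Xi_2,d_{1,2},\mathbf A,\mathbf L)$ a \textbf{joint data space} with positive exponents $(Q,q_1,q_2)$ if the following hold for all $x_1\in\XX_1$, $x_2\in\XX_2$, $r>0$, $n\ge1$ and $0<t\le1$.
\begin{enumerate}
\item (\textbf{Joint regularity}) $\mu_1^*\{z:d_{1,2}(z,x_2)\le r\}\ls r^{q_1}$ and $\mu_2^*\{z:d_{1,2}(x_1,z)\le r\}\ls r^{q_2}$.
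\item (\textbf{Variation bound}) $\sum_{\ell_{j,k}<n}|A_{j,k}\phi_{1,j}(x_1)\phi_{2,k}(x_2)|\ls n^Q$.
\item (\textbf{Joint Gaussian bound}) For some $Q_0$, $|K_t(x_1,x_2)|\ls t^{-Q_0/2}\exp(-c\,d_{1,2}(x_1,x_2)^2/t)$.
\end{enumerate}
\end{definition}

For integrable $f$ on $\XX_2$, put $\psi_{j,k}(f)=A_{j,k}\hat f(k)\phi_{1,j}$. Integrating the variation bound against $|f|$, and then summing dyadically, we obtain, uniformly on $\XX_1$,
\begin{equation}\label{eq:variation}
\sum_{\ell_{j,k}<n}|\psi_{j,k}(f)|\ls n^Q\|f\|_{L^1},\qquad
\sum_{j,k}e^{-t\ell_{j,k}^2}|\psi_{j,k}(f)|\ls t^{-Q/2}\|f\|_{L^1}.
\end{equation}
We use two methods to sum the series $\sum\psi_{j,k}(f)$:
\[
K_tf=\sum_{j,k}e^{-t\ell_{j,k}^2}\psi_{j,k}(f),\qquad
\cS_n(H;f)=\sum_{j,k}H(\ell_{j,k}/n)\psi_{j,k}(f).
\]
These are integral operators, with the kernels $K_t(x_1,x_2)$ and
\[
\Psi_n(H;x_1,x_2)=\sum_{j,k}H(\ell_{j,k}/n)A_{j,k}\phi_{1,j}(x_1)\phi_{2,k}(x_2).
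\]
In \cite{MO}, the function $\cS_n(f)=\cS_n(h;f)$ is written $\sigma_n(\Xi_1,\Xi_2;f)$. The next estimate is from \cite[Eqn.~(4.5)]{M18} and \cite[Section~3]{MO}. The dependence on $H$ again comes from the Banach--Steinhaus theorem.

\begin{proposition}\label{prop:jointloc}
For $S,L>0$ there is an integer $i$ such that every filter $H$ supported in $[-L,L]$ satisfies
\[
|\Psi_n(H;x_1,x_2)|\ls\|H\|_{C^i}\frac{n^Q}{\max(1,(nd_{1,2}(x_1,x_2))^S)},\qquad n\ge1.
\]
\end{proposition}

Taking $S>q_2$ and summing over dyadic annuli gives, as in \cite{MO},
\begin{equation}\label{eq:crude}
\int|\Psi_n(H;x_1,x_2)|\,d\mu_2^*(x_2)\ls\|H\|_{C^i}\,n^{Q-q_2}.
\end{equation}
This estimate is the origin of the loss $Q-q_2$. We replace it by the following quantity.

\begin{definition}\label{def:rho}
For nonempty $B\subseteq\XX_1$ and $n\ge1$, let
\[
\Lambda(B;n)=1+\sup_{x_1\in B}\ \sup_{n^{-2}\le t\le1}\int|K_t(x_1,x_2)|\,d\mu_2^*(x_2).
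\]
The \textbf{heat exponent} of $B$ is $\rho(B)=\limsup_{n\to\infty}\log\Lambda(B;n)/\log n$.
\end{definition}

\begin{proposition}\label{prop:rho}
In every joint data space, $\min(Q,Q_0)\ge q_2$ and $\Lambda(\XX_1;n)\ls n^{\min(Q,Q_0)-q_2}$.
\end{proposition}

We need two more notions.

\begin{definition}\label{def:pres}
(a) Let $\theta\ge1$. A joint data space \textbf{preserves polynomials to order $\theta$} if there is $c^*\ge1$ such that, for every $N>0$,
\begin{equation}\label{eq:pres}
\sup_{x_1\in\XX_1}\ \sum_{k:\,\lambda_{2,k}<n}\ \sum_{j:\,\ell_{j,k}\ge c^*n^\theta}|A_{j,k}\phi_{1,j}(x_1)|\ls n^{-N},\qquad n\ge1.
\end{equation}
(b) The matrix $\mathbf L$ is \textbf{separable} if there are $b_1,b_2\ge0$ such that $\ell_{j,k}^2=b_1\lambda_{1,j}^2+b_2\lambda_{2,k}^2$ for all active pairs.
\end{definition}

\begin{remark}\label{rem:exact}
The polynomial preservation condition of \cite{MO}, which we call \emph{exact}, asks that $\cS_u(P)=\cS_{c^*n}(P)$ for $P\in\Pi_n(\Xi_2)$ and $u\ge c^*n$. Take $P=\phi_{2,k}$, compare the coefficients of $\phi_{1,j}$, and let $u\to\infty$. It follows that $\ell_{j,k}<c^*n$ for every active pair with $\lambda_{2,k}<n$. So exact preservation implies \eqref{eq:pres} with $\theta=1$ and with left side zero.
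\end{remark}

\begin{example}\label{ex:CH}
As in \cite{CH}, let $\Xi_1,\Xi_2$ share the same set and measure. Suppose that they come from two smooth metrics on a closed connected manifold of dimension $q$. Put
\[
A_{j,k}=\int\phi_{1,j}\phi_{2,k}\,d\mu^*,\qquad \ell_{j,k}^2=\lambda_{1,j}^2+\lambda_{2,k}^2,\qquad d_{1,2}(x_1,x_2)=\min_y\big(d_1(x_1,y)+d_2(y,x_2)\big).
\]
Then $K_t$ is the composition of the two heat kernels, which gives the joint Gaussian bound. We have $q_1=q_2=q$, and the inequalities of Cauchy--Schwarz and Bessel, with \eqref{eq:christoffel}, give $Q=3q/2$. On the other hand, $K_t$ is a Markov kernel, so $\Lambda(\XX_1;n)=2$.

Exact preservation would force each $\phi_{2,k}$ to be a finite combination of the $\phi_{1,j}$. However, the Sobolev norms of the two metrics are equivalent, so $|A_{j,k}|\ls(1+\lambda_{2,k})^N(1+\lambda_{1,j})^{-N}$. Together with \eqref{eq:christoffel}, this gives \eqref{eq:pres} with $c^*=2$ for every $\theta>1$.
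\end{example}

\begin{example}\label{ex:funk}
Let $q\ge3$ be odd, and let $\Xi_1=\Xi_2$ be the sphere $\mathbb S^q$ with a real basis of spherical harmonics. We use the notation of Appendix~\ref{app:sphere}. The Funk--Radon transform $\cR$ multiplies harmonics of degree $n$ by $r_n$. Let $\mathbf A$ be diagonal, with entry $1/r_n$ in even degrees $n$ and $0$ in odd degrees. Put
\[
\ell_{j,k}^2=(\lambda_j^2+\lambda_k^2)/2,\qquad d_{1,2}(x,y)=|d(x,y)-\pi/2|.
\]
The best regularity exponents are $q_1=q_2=1$. The sum in the variation bound is largest at $x=y$, where it is comparable to $\sum_{m\le n}m^{(q-1)/2}m^{q-1}$. So the best value of $Q$ is $(3q-1)/2$, and
\[
Q-q_2=3(q-1)/2.
\]

Let $k_t$ be the heat kernel of the sphere. By \eqref{eq:helgason}, $K_t(x,y)$ is the mean of $p_q(-\partial_t)k_t(z,y)$ over the points $z$ perpendicular to $x$. For these points $d(z,y)\ge d_{1,2}(x,y)$. Hence \eqref{eq:timeder} gives both the joint Gaussian bound and $\Lambda(\XX_1;n)\ls n^{q-1}$.

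For a lower bound, let $n$ be even, $t=n^{-2}$ and $g(y)=Z_n(x\cdot y)$. Then $|K_tg(x)|=e^{-tn(n+q-1)}/|r_n|\sim n^{(q-1)/2}$. Splitting the integral at $|x\cdot y|=1/2$ shows that $|K_tg(x)|\ls\Lambda(\{x\};n)n^{-(q-1)/2}+1$. Therefore
\[
\Lambda(B;n)\sim n^{q-1}\qquad\text{for every nonempty }B.
\]
\end{example}

\section{Local approximation in joint data spaces}\label{sec:main}

Fix a joint data space. We define the lifting by means of the heat kernel.

\begin{definition}\label{def:lift}
The \textbf{lifted function} of an integrable $f$ on $\XX_2$ is $\cE(f)(x_1)=\lim_{t\to0+}K_tf(x_1)$, wherever this limit exists and is finite.
\end{definition}

\begin{remark}\label{rem:consistent}
In \cite{MO} the lifted function is $\lim_{u\to\infty}\cS_u(f)$. The two definitions agree at every point where both limits exist. Indeed, $h(y)=-\int_y^\infty h'(v)\,dv$, so \eqref{eq:variation} and Fubini's theorem give
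\[
\int_0^\infty\cS_{nw}(f)(x_1)\,2we^{-w^2}dw=-\int_{1/2}^1K_{(nv)^{-2}}f(x_1)\,h'(v)\,dv.
\]
As $n\to\infty$, the two sides tend to the two limits by dominated convergence.
\end{remark}

Let $A\subseteq\XX_2$ be compact, let $B\subseteq\XX_1$ be nonempty, and suppose that for some $r>0$
\begin{equation}\label{eq:sep}
d_{1,2}(x_1,x_2)\ge r\qquad\text{for }x_1\in B,\ x_2\in\XX_2\setminus A.
\end{equation}
The image sets of \cite{MO} have this property, and so does every $B$ when $A=\XX_2$. By the joint Gaussian bound, $\cE(f)$ on $B$ depends only on the restriction of $f$ to $A$. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that the joint data space preserves polynomials to order $\theta\ge1$, with constant $c^*$. Let $A,B$ satisfy \eqref{eq:sep}, and let $\rho\ge0$ be any number such that
\begin{equation}\label{eq:rho}
\Lambda(B;n)\ls n^\rho,\qquad n\ge1.
\end{equation}
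Put $\beta=\rho/2$. Let $f$ be integrable on $\XX_2$, and put $U_n(f)=\cS_{2c^*2^{n\theta}}(\sigma_{2^n}(f))$ for $n=0,1,\dots$.
\begin{enumerate}
\item[\rm(a)] If $\sum_{m\ge0}2^{m\theta\rho}(m+1)^\beta\|\tau_m(f)\|_A<\infty$, then $K_tf\to\cE(f)$ uniformly on $B$, and
\begin{equation}\label{eq:maina}
\|\cE(f)-U_n(f)\|_B\ls\sum_{m>n}2^{m\theta\rho}(m+1)^\beta\|\tau_m(f)\|_A+2^{-nN}\|f\|_{L^1}.
\end{equation}
\item[\rm(b)] Suppose that, for some $\alpha\ge1$, all active pairs satisfy $\lambda_{1,j}\le\alpha(1+\ell_{j,k})$. Let $\gamma>\theta\rho$ and $\|f\|_{\gamma,A}<\infty$. Let $B^-\neq\emptyset$ and $s>0$ satisfy $\BB_1(B^-,s)\subseteq B$. Then there is $F\in C(\XX_1)$, depending linearly on $f$, such that $F=\cE(f)$ on $B^-$, $F=0$ outside $B$, $\|F\|_{\XX_1}\ls\|f\|_{\gamma,A}$, and
\begin{equation}\label{eq:mainb}
E_n(\Xi_1;F)\ls n^{-(\gamma/\theta-\rho)}(\log2n)^\beta\,\|f\|_{\gamma,A},\qquad n\ge1.
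\end{equation}
\item[\rm(c)] Suppose that one of the following holds:
\begin{enumerate}
\item[\rm(i)] $\rho=Q-q_2$;
\item[\rm(ii)] $\mathbf L$ is separable, and $\Lambda(\BB_1(B,\delta);n)\ls n^\rho$ for some $\delta>0$.
\end{enumerate}
Then {\rm(a)} and {\rm(b)} hold with $\beta=0$. Moreover, $U_n(f)$ may then be replaced in \eqref{eq:maina} by $\cS_u(f)$, for any $u\ge2c^*2^{n\theta}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
Condition \eqref{eq:rho} does not restrict the space. By Proposition~\ref{prop:rho} it always holds with $\rho=\min(Q,Q_0)-q_2$.

To recover the main theorem of \cite{MO}, take $\theta=1$ and $\rho=Q-q_2$, and use Remarks~\ref{rem:localclass} and \ref{rem:exact}. Part (c) gives the convergence of $\cS_u(f)$ and the error bound of \cite{MO}, up to a shift of the index and the dependence of the constant on $r$, which we do not track. Next, apply (b) with $B$ in the role of $B^-$ and $\BB_1(B,r/2)$ in the role of $B$. We obtain $F\in W_{\gamma-Q+q_2}(\Xi_1)$ with $F=\cE(f)$ on $B$. If $\phi\in\bigcap_{\gamma'>0}W_{\gamma'}(\Xi_1)$ is supported in $B$, then $\phi\,\cE(f)=\phi F$. Under the strong product assumption, multiplying best approximants of $\phi$ and $F$ shows that $\phi\,\cE(f)\in W_{\gamma-Q+q_2}(\Xi_1)$. This is the conclusion in \cite{MO}.

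For nonseparable $\mathbf L$ and $\gamma\le\theta(Q-q_2)$, the approximants that we prove to converge are $K_tf$ and $U_n(f)$. We make no claim about $\cS_u(f)$ in that case.
\end{remark}

The next theorem shows that the hypotheses are the right ones in each individual joint data space.

\begin{theorem}\label{thm:converse}
Suppose that $1+\ell_{j,k}\sim1+\lambda_{1,j}+\lambda_{2,k}$ for all active pairs.
\begin{enumerate}
\item[\rm(a)] If $B\subseteq\XX_1$ is nonempty and $0<\gamma<\rho(B)$, then some $f\in W_\gamma(\Xi_2)$ satisfies $\limsup_{t\to0+}\|K_tf\|_B=\infty$.
\item[\rm(b)] For $\rho\ge0$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] Whenever $0<\gamma'<\gamma-\rho$ and $f\in W_\gamma(\Xi_2)$, the functions $K_tf$ converge uniformly on $\XX_1$, and $\cE(f)\in W_{\gamma'}(\Xi_1)$.
\item[\rm(ii)] We have $\rho(\XX_1)\le\rho$, and the space preserves polynomials to order $\theta$ for every $\theta>1$.
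\end{enumerate}
\end{enumerate}
\end{theorem}

Finally, the logarithm in \eqref{eq:mainb} cannot be reduced, even when $Q-q_2$ exceeds $\rho$ by an arbitrarily small amount.

\begin{theorem}\label{thm:log}
Let $\rho,\epsilon>0$. There is a joint data space with exponents $(1+\rho+\epsilon,1,1)$, in which $\Xi_1=\Xi_2$ is the flat two dimensional torus, with the following properties. Polynomials are preserved exactly, $\lambda_{1,j}\le2\ell_{j,k}$ for all pairs, and $\Lambda(\XX_1;n)\ls n^\rho$. For every $\gamma>\rho$ there is $f\in W_\gamma(\Xi_2)$ such that
\[
E_n(\Xi_1;\cE(f))\gs n^{-(\gamma-\rho)}(\log2n)^{\rho/2},\qquad n\ge1.
\]
\end{theorem}

\begin{example}
We return to Example~\ref{ex:funk}. Let $g$ be even and continuous, and put $f=\cR g$. Then $K_tf$ is the heat flow of $g$, so $\cE(f)=g$. Suppose that $f$ agrees with a function in $W_\gamma$ near the great sphere perpendicular to a point $x$. For small $r$, take $A=\{y:d_{1,2}(x,y)\le2r\}$ and $B=\BB_1(x,r)$. If $\gamma>q-1$, Theorem~\ref{thm:main}(c) shows that
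\[
\|g-\cS_n(f)\|_B\ls n^{-(\gamma-q+1)}\|f\|_{\gamma,A},
\]
and that $g$ agrees near $x$ with a function in $W_{\gamma-q+1}$. By Theorem~\ref{thm:converse}, the number $q-1$ cannot be lowered in the lifting theorem. The theorem of \cite{MO} requires $\gamma>3(q-1)/2$ and gives smoothness $\gamma-3(q-1)/2$. For this particular transform, the loss $q-1$ can also be read off from the classical inversion formula. The example shows that the abstract theory now reaches it.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Cutting off without multiplication}

In this subsection we work on a single data space. The division into three regions in the next proof is taken from \cite{RST}.

\begin{lemma}\label{lem:glue}
Let $\emptyset\ne K\subseteq\XX$, $s>0$, $R\ge2$, $n_0\ge1$, $C\ge0$, and put $n_m=n_0R^m$. Let $U_m\in\Pi_{n_m}$ satisfy $\|U_m\|_\XX\le MR^{mC}$ for $m\ge0$. Then there are $G_m\in\Pi_{2n_m}$, depending linearly on the sequence $(U_m)$, such that, with $U_{-1}=G_{-1}=0$,
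\begin{align}
\|G_m-U_m\|_K+\|G_m\|_{\XX\setminus\BB(K,s)}&\ls MR^{-mN},\label{eq:glue1}\\
\|G_m-G_{m-1}\|_\XX&\ls\|U_m-U_{m-1}\|_{\BB(K,s)}+MR^{-mN}.\label{eq:glue2}
\end{align}
The constants do not depend on $M$.
\end{lemma}

\begin{proof}
Put $s_m=s/(m+3)$ and
\[
I_m=\{x:d(x,K)\le s_m\},\qquad O_m=\{x:d(x,K)\ge s-s_m\}.
\]
These two sets are disjoint, and both decrease with $m$. Also $K\subseteq I_m\subseteq\BB(K,s)$ and $\XX\setminus\BB(K,s)\subseteq O_m$. Define recursively
\[
g_m=\begin{cases}U_m&\text{on }I_m,\\0&\text{on }O_m,\\G_{m-1}&\text{elsewhere,}\end{cases}
\qquad G_m=\sigma_{2n_m}(g_m).
\]
Since $\|G_m\|_\XX\le c\|g_m\|_\XX\le c\max(\|U_m\|_\XX,\|G_{m-1}\|_\XX)$, induction gives $\|g_m\|_\XX\ls MR^{mC'}$ for some fixed $C'\ge C$.

Both $U_m$ and $G_{m-1}$ lie in $\Pi_{n_m}$, so $\sigma_{2n_m}$ reproduces them. In particular $G_m-U_m=\sigma_{2n_m}(g_m-U_m)$. The function $g_m-U_m$ vanishes on $I_m$, and $g_m$ vanishes on $O_m$. The distance from $I_{m+1}$ to $\XX\setminus I_m$ is at least $s_m-s_{m+1}\ge s(m+4)^{-2}$, and so is the distance from $O_{m+1}$ to $\XX\setminus O_m$. Proposition~\ref{prop:loc} with $S>q+C'+N$ therefore gives
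\begin{equation}\label{eq:glue3}
\|G_m-U_m\|_{I_{m+1}}+\|G_m\|_{O_{m+1}}\ls n_m^{q-S}(m+4)^{2S}MR^{mC'}\ls MR^{-mN}.
\end{equation}
This proves \eqref{eq:glue1}.

Next, $G_m-G_{m-1}=\sigma_{2n_m}(g_m-G_{m-1})$. The function $g_m-G_{m-1}$ equals $(U_m-U_{m-1})+(U_{m-1}-G_{m-1})$ on $I_m$, equals $-G_{m-1}$ on $O_m$, and is zero elsewhere. So \eqref{eq:glue2} follows from \eqref{eq:glue3} for the index $m-1$ and the uniform boundedness of the $\sigma_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Clearly (c) implies (a), and (b) implies $\|f\|_{\gamma,K}<\infty$. Suppose that $f=g$ on $\BB(K,2\delta)$, with $g\in W_\gamma$. On $\BB(K,\delta)$ we have $f-\sigma_n(f)=g-\sigma_n(g)-\sigma_n(f-g)$. Thus (b) follows from \eqref{eq:nearbest} and \eqref{eq:localop}.

Now assume (b), and decrease $\delta$ so that $\delta\le s$. Apply Lemma~\ref{lem:glue} to $U_m=\sigma_{2^m}(f)$, with $R=2$, $n_0=1$, $C=q$, the set $\BB(K,\delta/2)$ and the radius $\delta/2$. By \eqref{eq:glue2}, the $G_m$ converge uniformly, at the rate $2^{-m\gamma}$, to some $G\in W_\gamma$. By \eqref{eq:glue1}, $G=f$ on $\BB(K,\delta/2)$ and $G=0$ outside $\BB(K,\delta)$. This is (c).
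\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
Write $I(t)=\sup_{x_1}\int|K_t(x_1,x_2)|\,d\mu_2^*(x_2)$. The joint Gaussian bound and joint regularity, applied on the dyadic annuli of radii $2^m\sqrt t$, give $I(t)\ls t^{(q_2-Q_0)/2}$.

Next, put $H_0(v)=h(v)e^{-v^2}$ and $H_m(v)=(h(v)-h(2v))\exp(-4^mv^2)$ for $m\ge1$. Then $e^{-v^2}=\sum_{m\ge0}H_m(2^{-m}v)$, and hence $K_t=\sum_m\Psi_{2^m/\sqrt t}(H_m)$. For $m\ge1$ the filter $H_m$ is supported in $1/4\le|v|\le1$, so $\|H_m\|_{C^i}\ls2^{-mN}$ for each $i$. Now \eqref{eq:crude} gives $I(t)\ls t^{(q_2-Q)/2}$.

Finally, integrating $K_t$ against $\phi_{1,j}(x_1)\phi_{2,k}(x_2)$ for one fixed active pair gives $I(t)\gs1$ for $0<t\le1$. So $\min(Q,Q_0)\ge q_2$, and the bound on $\Lambda$ follows.
\end{proof}

The next lemma recovers an exponential sum near $t=0$ from its values at later times. The size $V$ of the coefficients enters only through $Ve^{-m}$. This is why the variation bound will cost only a logarithm.

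\begin{lemma}\label{lem:markov}
Let $Y(t)=\sum_iy_ie^{-tu_i^2}$ be a finite sum with real $y_i$ and $0\le u_i\le b$, where $b>0$. Put $V=\sum_i|y_i|$. For an integer $m\ge1$, let $t_0=1/(32mb^2)$ and $t_1=m/(8b^2)$. Then
\[
\|Y\|_{[0,t_1]}\le2\|Y\|_{[t_0,t_1]}+3Ve^{-m}.
\]
\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of $Y$ at $0$ of degree $m-1$. Since $|Y^{(m)}|\le Vb^{2m}$ on $[0,\infty)$,
\[
\|Y-p\|_{[0,t_1]}\le V\frac{(m/8)^m}{m!}\le V(e/8)^m\le Ve^{-m}.
\]
Markov's inequality \eqref{eq:markov} gives $\|p'\|_{[0,t_1]}\le(2t_0)^{-1}\|p\|_{[0,t_1]}$. Hence $\|p\|_{[0,t_1]}\le\|p\|_{[t_0,t_1]}+\frac12\|p\|_{[0,t_1]}$, that is, $\|p\|_{[0,t_1]}\le2\|p\|_{[t_0,t_1]}$. Replacing $p$ by $Y$ on both sides proves the lemma.
\end{proof}

For the rest of this subsection we assume \eqref{eq:pres}, \eqref{eq:sep} and \eqref{eq:rho}. Split the integral defining $K_tg$ into the parts over $A$ and over its complement. By \eqref{eq:rho} and the joint Gaussian bound,
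\begin{equation}\label{eq:heatlocal}
\|K_tg\|_B\ls t^{-\rho/2}\|g\|_A+t^N\|g\|_{L^1},\qquad0<t\le1.
\end{equation}
Let $n\ge1$ and $P\in\Pi_n(\Xi_2)$. Then $|\hat P(k)|\ls n^{q/2}\|P\|_{L^1}$ by \eqref{eq:christoffel}, so \eqref{eq:pres} gives
\begin{equation}\label{eq:tail}
\sum_{\ell_{j,k}\ge c^*n^\theta}|\psi_{j,k}(P)|\ls n^{-N}\|P\|_{L^1}\qquad\text{on }\XX_1.
\end{equation}
For a fixed $P$ this holds for all large $n$, so $\sum|\psi_{j,k}(P)|$ converges uniformly. Consequently $K_tP\to\cE(P)=\sum\psi_{j,k}(P)$ uniformly on $\XX_1$, and
\begin{equation}\label{eq:polylift}
\|\cE(P)-\cS_u(P)\|_{\XX_1}\ls n^{-N}\|P\|_{L^1},\qquad P\in\Pi_n(\Xi_2),\ u\ge2c^*n^\theta.
\end{equation}

The following lemma is needed only for part (c). We write $h_w(v)=h(v)e^{-wv^2}$.

\begin{lemma}\label{lem:nolog}
Under either hypothesis of Theorem~\ref{thm:main}(c), we have, uniformly for $0\le w\le(2c^*)^2$,
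\[
\|\cS_u(h_w;g)\|_B\ls u^\rho\|g\|_A+u^{-N}\|g\|_{L^1},\qquad u\ge1.
\]
\end{lemma}

\begin{proof}
The filters $h_w$ are bounded in each $C^i$. By Proposition~\ref{prop:jointloc} and \eqref{eq:sep}, the part of $g$ outside $A$ contributes at most $cu^{-N}\|g\|_{L^1}$. It remains to prove that $\|\cS_u(h_w;g)\|_B\ls u^\rho$ when $\|g\|_{\XX_2}\le1$. In case (i) this follows from \eqref{eq:crude}.

In case (ii), let $\Theta(z)=e^{(1-w)z}h(\sqrt{|z|})$. This function is smooth on $\RR$ and supported in $[-1,1]$. So $\Theta(z)=\int_\RR\vartheta(\xi)e^{\mathrm i\xi z}d\xi$, where $|\vartheta(\xi)|\ls(1+|\xi|)^{-N}$ uniformly in $w$. Put $H_\xi(v)=h(v/2)e^{\mathrm i\xi v^2}$. If $z_1,z_2\ge0$ and $\Theta(z_1+z_2)\ne0$, then $h(\sqrt{z_1}/2)=h(\sqrt{z_2}/2)=1$. Hence, for all $z_1,z_2\ge0$,
\[
h_w(\sqrt{z_1+z_2})=e^{-(z_1+z_2)}\int_\RR\vartheta(\xi)H_\xi(\sqrt{z_1})H_\xi(\sqrt{z_2})\,d\xi.
\]
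We use this with $z_1=b_1\lambda_{1,j}^2/u^2$ and $z_2=b_2\lambda_{2,k}^2/u^2$. For $l=1,2$, let $M_{l,\xi}$ be the operator $\sigma_u$ of the space $\Xi_l$ with the filter $H_\xi(\sqrt{b_l}\,\cdot)$, or the identity if $b_l=0$. By \eqref{eq:variation} we may sum term by term, and obtain
\[
\cS_u(h_w;g)=\int_\RR\vartheta(\xi)\,M_{1,\xi}K_{u^{-2}}M_{2,\xi}\,g\,d\xi.
\]
By \eqref{eq:localop}, $\|M_{2,\xi}g\|_{\XX_2}\ls(1+|\xi|)^c$. Thus $|K_{u^{-2}}M_{2,\xi}g|\ls(1+|\xi|)^cu^\rho$ on $\BB_1(B,\delta)$. By \eqref{eq:variation}, the same bound holds on all of $\XX_1$ with $u^Q$ in place of $u^\rho$. Now \eqref{eq:localop} on $\Xi_1$, with $N=Q$, gives
\[
\|M_{1,\xi}K_{u^{-2}}M_{2,\xi}\,g\|_B\ls(1+|\xi|)^{c}u^\rho.
\]
Integration against $|\vartheta(\xi)|$ finishes the proof.
\end{proof}

We can now prove a local inequality of Bernstein type, which is the main step.

\begin{lemma}\label{lem:bernstein}
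Let $n\ge1$, $P\in\Pi_n(\Xi_2)$ and $0<t\le n^{-2\theta}$. Then, with $\beta=\rho/2$,
\[
\|K_tP\|_B\ls n^{\theta\rho}(\log2n)^\beta\|P\|_A+n^{-N}\|P\|_{L^1}.
\]
Under either hypothesis of Theorem~\ref{thm:main}(c), this holds with $\beta=0$.
\end{lemma}

\begin{proof}
Fix $N$, assume $\|P\|_{L^1}=1$, and put $b=c^*n^\theta$. For $x_1\in B$ let
\[
Y(t)=\sum_{\ell_{j,k}<b}e^{-t\ell_{j,k}^2}\psi_{j,k}(P)(x_1).
\]
By \eqref{eq:tail}, $|Y(t)-K_tP(x_1)|\ls n^{-N}$ for all $t>0$. By \eqref{eq:variation}, the absolute values of the coefficients of $Y$ have sum $V\ls n^{\theta Q}$. These two facts prove the claim for bounded $n$, so we may assume that $n$ is large.

Apply Lemma~\ref{lem:markov} with $m=\lceil(N+\theta Q)\log n\rceil$. Then $Ve^{-m}\ls n^{-N}$, and $n^{-2\theta}\le t_1\le1/n$ for large $n$. By \eqref{eq:heatlocal},
\[
\|Y\|_{[t_0,t_1]}\ls t_0^{-\rho/2}\|P\|_A+n^{-N}\ls n^{\theta\rho}(\log2n)^{\rho/2}\|P\|_A+n^{-N}.
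\]
Lemma~\ref{lem:markov} extends this bound to $[0,t_1]$, which contains $[0,n^{-2\theta}]$. This proves the first assertion.

For the second, put $u=2b$ and $w=tu^2\le(2c^*)^2$. The series for $K_tP$ and $\cS_u(h_w;P)$ differ only in terms with $\ell_{j,k}\ge b$. So \eqref{eq:tail} and Lemma~\ref{lem:nolog} give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta$ be as in Lemma~\ref{lem:bernstein}, so that the argument for (a) and (b) also proves the first assertion of (c). Write $P_n=\sigma_{2^n}(f)$, and let $\Delta_n$ be the right side of \eqref{eq:maina}. Then $\|P_n\|_{L^1}\ls\|f\|_{L^1}$, and $\Delta_n$ decreases to $0$.

(a) Let $0<t\le2^{-2n\theta}$, and let $M\ge n$ be the largest integer with $t\le2^{-2M\theta}$. For $M'>M$,
\[
K_t(P_{M'}-P_n)=\sum_{m=n+1}^MK_t\tau_m(f)+K_t(P_{M'}-P_M).
\]
Lemma~\ref{lem:bernstein} applies to each $\tau_m(f)\in\Pi_{2^m}(\Xi_2)$ in the sum, and bounds the sum on $B$ by $c\Delta_n$. Since $t^{-1/2}<2^{(M+1)\theta}$, estimate \eqref{eq:heatlocal} gives
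\[
\|K_t(P_{M'}-P_M)\|_B\ls2^{(M+1)\theta\rho}\sum_{m>M}\|\tau_m(f)\|_A+t^N\|f\|_{L^1}\ls\Delta_n.
\]
For fixed $t$, we have $K_tP_{M'}\to K_tf$ pointwise as $M'\to\infty$, by \eqref{eq:variation} and dominated convergence. Therefore
\[
\|K_tf-K_tP_n\|_B\ls\Delta_n,\qquad0<t\le2^{-2n\theta}.
\]
For each $n$, the functions $K_tP_n$ converge uniformly as $t\to0$. Since $\Delta_n\to0$, the family $K_tf$ is uniformly Cauchy on $B$, and $\|\cE(f)-\cE(P_n)\|_B\ls\Delta_n$. Together with \eqref{eq:polylift}, this gives \eqref{eq:maina}.

(b) Put $R=2^\theta$ and $\gamma'=\gamma/\theta-\rho>0$. A function $\phi_{1,j}$ occurs in $U_m(f)$ only if some active pair $(j,k)$ has $\ell_{j,k}<2c^*R^m$. Hence $U_m(f)\in\Pi_{n_m}(\Xi_1)$, where $n_m=3\alpha c^*R^m$. By \eqref{eq:variation}, and by (a) with $N=\gamma$,
\[
\|U_m(f)\|_{\XX_1}\ls R^{mQ}\|f\|_{L^1},\qquad
\|\cE(f)-U_m(f)\|_B\ls R^{-m\gamma'}(m+1)^\beta\|f\|_{\gamma,A}.
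\]
Apply Lemma~\ref{lem:glue} on $\Xi_1$ with $K=B^-$. By \eqref{eq:glue2}, the $G_m$ converge uniformly to a function $F$ with $\|F\|_{\XX_1}\ls\|f\|_{\gamma,A}$, and
\[
E_{2n_m}(\Xi_1;F)\le\|F-G_m\|_{\XX_1}\ls R^{-m\gamma'}(m+1)^\beta\|f\|_{\gamma,A}.
\]
Since $E_n$ is nonincreasing in $n$, \eqref{eq:mainb} follows. By \eqref{eq:glue1}, $F=\cE(f)$ on $B^-$ and $F=0$ outside $B$. Every step is linear in $f$.

(c) It remains to treat $\cS_u(f)$. Let $M\ge n$ be the largest integer with $u\ge2c^*2^{M\theta}$. Only finitely many $\hat f(k)$ occur in $\cS_u(f)$, so $\cS_u(f)=\cS_u(P_{M'})$ for large $M'$. Lemma~\ref{lem:nolog}, with $w=0$ and $g=P_{M'}-P_M$, gives $\|\cS_u(f)-\cS_u(P_M)\|_B\ls\Delta_M$. By \eqref{eq:polylift} and the proof of (a), $\|\cS_u(P_M)-\cE(f)\|_B\ls\Delta_M$. Since $\Delta_M\le\Delta_n$, the proof is complete.
\end{proof}

\subsection{The converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
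(a) Suppose that no such $f$ exists. In view of \eqref{eq:variation}, $\sup_{0<t\le1}\|K_tf\|_B$ is then finite for every $f\in W_\gamma(\Xi_2)$. The Banach--Steinhaus theorem gives $\|K_tf\|_B\ls\|f\|_{W_\gamma}$ for $0<t\le1$.

Fix $\epsilon>0$. Let $0<t\le1$, $n=t^{-1/2-\epsilon}$, and let $g$ be a Borel function with $\|g\|_{\XX_2}\le1$. Then $\sigma_n(g)$ is a member of $\Pi_n$ of bounded norm, so $\|\sigma_n(g)\|_{W_\gamma}\ls n^\gamma$ and $\|K_t\sigma_n(g)\|_B\ls n^\gamma$. The series for $K_t(g-\sigma_n(g))$ contains only active pairs with $\lambda_{2,k}>n/2$, and these satisfy $\ell_{j,k}^2\ge cn^2-1$. By \eqref{eq:variation} at time $t/2$,
\[
\|K_t(g-\sigma_n(g))\|_{\XX_1}\ls\exp(-ct^{-2\epsilon})\,t^{-Q/2}\ls1.
\]
Taking $g=\operatorname{sgn}K_t(x_1,\cdot)$ for $x_1\in B$, we obtain $\Lambda(B;u)\ls u^{\gamma(1+2\epsilon)}$. As $\epsilon$ is arbitrary, $\rho(B)\le\gamma$, which is a contradiction.

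(b) Assume (ii), and let $0<\gamma'<\gamma-\rho$. Choose $\theta>1$ and $\rho'>\rho$ with $\gamma/\theta-\rho'>\gamma'$. Theorem~\ref{thm:main}, with the exponent $\rho'$ and the sets $A=\XX_2$ and $B^-=B=\XX_1$, gives (i).

Assume (i). Then $\rho(\XX_1)\le\rho$ by (a). Fix $\theta>1$, let $\gamma'>q/2$, and put $\gamma=\gamma'+\rho+1$. By the Banach--Steinhaus theorem, $\cE$ is bounded from $W_\gamma(\Xi_2)$ to $C(\XX_1)$. By the closed graph theorem, it is bounded into $W_{\gamma'}(\Xi_1)$. Let $n\ge1$, $\lambda_{2,k}<n$ and $g=\cE(\phi_{2,k})$. By \eqref{eq:christoffel},
\[
\|g\|_{W_{\gamma'}}\ls\|\phi_{2,k}\|_{W_\gamma}\ls n^{\gamma+q/2}.
\]
Uniform convergence shows that $\int g\phi_{1,j}\,d\mu_1^*=\lim_{t\to0}e^{-t\ell_{j,k}^2}A_{j,k}=A_{j,k}$. The inequalities of Cauchy--Schwarz and Bessel therefore give, for $u\ge1$,
\[
\sum_{j:\,u\le\lambda_{1,j}<2u}|A_{j,k}\phi_{1,j}(x_1)|\ls u^{q/2}E_u(\Xi_1;g)\ls u^{q/2-\gamma'}n^{\gamma+q/2}.
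\]
By the hypothesis on $\mathbf L$, there is $c^*\ge1$ such that every active pair with $\lambda_{2,k}<n$ and $\ell_{j,k}\ge c^*n^\theta$ has $\lambda_{1,j}\ge n^\theta$. Sum over $u=2^mn^\theta$, $m\ge0$, and over the at most $cn^q$ values of $k$. The left side of \eqref{eq:pres} is then at most a constant times
\[
n^{3q/2+\rho+1+\theta q/2-(\theta-1)\gamma'}.
\]
Since $\gamma'$ can be arbitrarily large, \eqref{eq:pres} holds.
\end{proof}

\subsection{The logarithmic factor}

We need an exponential sum for which Lemma~\ref{lem:markov} is essentially sharp, and we must realize it by connection coefficients. The first lemma below supplies the sum. Each pair $(j,k)$ carries only one joint eigenvalue, so the terms of the sum must be placed on different frequencies. The second lemma makes this possible.

\begin{lemma}\label{lem:fejer}
Fix an integer $D\ge1$. For every positive multiple $m$ of $D$ there is a real polynomial $p(z)=\sum_{i=0}^{m-1}a_iz^i$ such that
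\[
p(1)=1,\qquad\sum_i|a_i|\le3^m,\qquad0\le p(z)\ls(1+m^2(1-z))^{-D}\quad(0\le z\le1).
\]
\end{lemma}

\begin{proof}
Let $\kappa=m/D$, and let $T_\kappa$ be the Chebyshev polynomial (Appendix~\ref{app:ineq}). Take the following power of a Fej\'er kernel:
\[
p(z)=\Big(\frac{1-T_\kappa(z)}{\kappa^2(1-z)}\Big)^D.
\]
The fraction is a polynomial of degree $\kappa-1$, equal to $1$ at $z=1$. On $[0,1)$ it lies between $0$ and $\min(1,2/(\kappa^2(1-z)))$. Since $(1-z^i)/(1-z)=1+\dots+z^{i-1}$, the absolute values of its coefficients have sum at most $\kappa3^\kappa/\kappa^2\le3^\kappa$. This sum is submultiplicative, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:partition}
Fix $C>0$. For all sufficiently large integers $n$ and all integers $1\le m\le C\log n$, there is a partition $J_0,\dots,J_{m-1}$ of $\{n,\dots,2n-1\}$ such that the functions
\[
v_i(x)=\frac mn\sum_{j\in J_i}\cos jx,\qquad v(x)=\frac1n\sum_{j=n}^{2n-1}\cos jx
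\]
satisfy $\|v_i-v\|_\RR\le n^{-1/4}$ for every $i$.
\end{lemma}

\begin{proof}
Assign each $j$ to one of the $m$ classes, independently and uniformly. For fixed $i$ and $x$, the difference $v_i(x)-v(x)$ is a sum of $n$ independent centered variables, each ranging in an interval of length at most $m/n$. By \eqref{eq:hoeffding}, its absolute value exceeds $n^{-1/4}/2$ with probability at most $2\exp(-\sqrt n/(2m^2))$. For large $n$ this is less than $1/(mn^2)$. So there is a partition for which $|v_i-v|\le n^{-1/4}/2$ at the $n^2$ points $2\pi l/n^2$, for every $i$. Since $|(v_i-v)'|\le2mn$, moving from the nearest such point to an arbitrary $x$ adds at most $2\pi m/n$. This is at most $n^{-1/4}/2$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
On $\TT=\RR/2\pi\mathbb Z$, put $e_0=1$, and $e_k(x)=\sqrt2\cos kx$, $e_{-k}(x)=\sqrt2\sin kx$ for $k\ge1$. Let $k_t(x,y)$ be the heat kernel of $\TT$. Both data spaces are $\TT^2$, with the functions $e_k\otimes e_j$ and the numbers $(k^2+j^2)^{1/2}$. Write $(x,x')$ for points of the target and $(y,y')$ for points of the base. Let $d_{1,2}$ be the distance between $x$ and $y$ on $\TT$. Then $q_1=q_2=1$.

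\emph{The construction.} Fix an integer $D>\rho/2$. Put $\epsilon'=\min(\epsilon/2,1/8)$, and define $\eta>0$ by $3^{D\eta}=4^{\epsilon'}$. For integers $\nu\ge\nu_0$ let
\[
n_\nu=4^\nu,\qquad m_\nu=D\lceil\eta\nu\rceil,\qquad\omega_\nu=n_\nu\sqrt{m_\nu}.
\]
Then $m_\nu\sim\log n_\nu$ and $3^{m_\nu}\ls n_\nu^{\epsilon'}$. We take $\nu_0$ so large that Lemma~\ref{lem:partition} applies to each pair $(n_\nu,m_\nu)$. Denote the objects given by the two lemmas by $p_\nu$, $a_{\nu,i}$, $J_{\nu,i}$, $v_{\nu,i}$ and $v_\nu$.

For $k\in\mathbb Z$, $\nu\ge\nu_0$ and $j\in J_{\nu,i}$, connect the target function $e_k\otimes e_j$ with the base function $e_k\otimes e_{n_\nu}$. The connection coefficient and the joint eigenvalue are
\[
\frac{\omega_\nu^\rho m_\nu a_{\nu,i}}{2n_\nu}\qquad\text{and}\qquad\ell=\big(k^2+n_\nu^2(1+i/m_\nu)\big)^{1/2}.
\]
For every other pair, the coefficient is zero and $\ell$ is the sum of the two individual eigenvalues. For an active pair, $\ell$ is at most $\sqrt2$ times the base eigenvalue and at least half the target eigenvalue. So polynomials are preserved exactly, and $\lambda_{1,j}\le2\ell_{j,k}$ for all pairs. The sum in the variation bound at level $u\ge1$ is at most a constant times
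\[
u\sum_{n_\nu<u}\omega_\nu^\rho m_\nu3^{m_\nu}\ls u^{1+\rho+\epsilon}.
\]

\emph{The heat kernel.} We have
\[
K_t((x,x'),(y,y'))=k_t(x,y)\sum_\nu\omega_\nu^\rho V_\nu(t,x')\cos n_\nu y',\qquad
V_\nu(t,x')=\sum_ia_{\nu,i}e^{-tn_\nu^2(1+i/m_\nu)}v_{\nu,i}(x').
\]
Fix $\nu$, drop it from the notation, and put $w=tn^2\ge0$. The two lemmas give
\begin{equation}\label{eq:V}
|V(t,x')-e^{-w}p(e^{-w/m})v(x')|\le e^{-w}3^mn^{-1/4}\ls e^{-w}n^{-1/8}.
\end{equation}
We claim that
\begin{equation}\label{eq:Vbound}
|V(t,x')|\ls(1+mw)^{-D}=(1+t\omega^2)^{-D}.
\end{equation}
The right side of \eqref{eq:V} satisfies this bound, since $(1+mw)^D\le m^D(1+w)^D\ls n^{1/8}e^w$. As $|v|\le1$, it remains to bound $e^{-w}p(e^{-w/m})$. If $w\le m$, then $m^2(1-e^{-w/m})\ge mw/2$, and Lemma~\ref{lem:fejer} applies. If $w>m$, then $e^{-w}\ls(1+w^2)^{-D}\le(1+mw)^{-D}$. This proves \eqref{eq:Vbound}.

Since $\omega_{\nu+1}\ge4\omega_\nu$ and $0<\rho<2D$, we have $\sum_\nu\omega_\nu^\rho(1+t\omega_\nu^2)^{-D}\ls t^{-\rho/2}$. Hence $|K_t|\ls t^{-\rho/2}k_t(x,y)$. This gives both the joint Gaussian bound and $\Lambda(\XX_1;n)\ls n^\rho$.

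\emph{The extremal function.} For $\gamma>\rho$ let $f(y,y')=\sum_\nu n_\nu^{-\gamma}\cos n_\nu y'$. Its partial sums show that $f\in W_\gamma(\Xi_2)$. We have $K_tf(x,x')=\frac12\sum_\nu n_\nu^{-\gamma}\omega_\nu^\rho V_\nu(t,x')$. By \eqref{eq:Vbound}, this converges uniformly as $t\to0$ to
\[
g(x,x')=\cE(f)(x,x')=\frac12\sum_\nu n_\nu^{-\gamma}\omega_\nu^\rho V_\nu(0,x').
\]
The frequencies of $V_\nu(0,\cdot)$ lie in $[n_\nu,2n_\nu)$, and $n_{\nu+1}=4n_\nu$. Therefore the term of index $\nu$ is exactly $\sigma_{n_{\nu+1}}(g)-\sigma_{n_\nu}(g)$, with the operators taken on $\Xi_1$. By \eqref{eq:V}, $V_\nu(0,0)\to1$. Now \eqref{eq:nearbest} gives, for large $\nu$,
\[
E_{n_\nu/2}(\Xi_1;g)\gs n_\nu^{-\gamma}\omega_\nu^\rho\sim n_\nu^{-(\gamma-\rho)}(\log n_\nu)^{\rho/2}.
\]
Since $E_n$ is nonincreasing in $n$, the theorem follows.
\end{proof}

\appendix
\section{Appendix}

\subsection{Classical inequalities}\label{app:ineq}

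Markov's inequality \cite[Section~5.1]{BE} states that a real polynomial $p$ of degree at most $m$ satisfies
\begin{equation}\label{eq:markov}
\|p'\|_{[0,T]}\le\frac{2m^2}{T}\|p\|_{[0,T]}.
\end{equation}
The Chebyshev polynomials, defined by $T_\kappa(\cos x)=\cos\kappa x$, satisfy $|T_\kappa|\le T_\kappa(1)=1$ and $|T_\kappa'|\le T_\kappa'(1)=\kappa^2$ on $[-1,1]$. The recurrence $T_{\kappa+1}(z)=2zT_\kappa(z)-T_{\kappa-1}(z)$ shows that the absolute values of the coefficients of $T_\kappa$ have sum at most $3^\kappa$.

Hoeffding's inequality \cite{Ho} states that independent centered random variables $X_1,\dots,X_n$, each ranging in an interval of length at most $L$, satisfy
\begin{equation}\label{eq:hoeffding}
\mathsf{Prob}\big(|X_1+\dots+X_n|\ge y\big)\le2\exp\big(-2y^2/(nL^2)\big),\qquad y>0.
\end{equation}

\subsection{Spherical harmonics}\label{app:sphere}

These facts are used only in the examples. The spherical harmonics of degree $n$ on $\mathbb S^q$ form an eigenspace of the Laplacian, with eigenvalue $n(n+q-1)$ and dimension $D_n\sim(n+1)^{q-1}$. Its reproducing kernel is $D_nZ_n(x\cdot y)$, where $Z_n$ is the Gegenbauer polynomial of index $(q-1)/2$, normalized by $Z_n(1)=1$. One has $|Z_n|\le1$ on $[-1,1]$, and $|Z_n|\ls(n+1)^{-(q-1)/2}$ on $[-1/2,1/2]$; see \cite[Chapter~VII]{Sz}.

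The Funk--Radon transform $\cR g(x)$ is the mean of $g$ over $\{y\in\mathbb S^q:x\cdot y=0\}$. It multiplies harmonics of degree $n$ by $r_n=Z_n(0)$. This number is zero for odd $n$. For even $n$ and odd $q\ge3$,
\[
r_n=(-1)^{n/2}\frac{1\cdot3\cdots(q-2)}{(n+1)(n+3)\cdots(n+q-2)}.
\]
Since $(n+i)(n+q-1-i)=n(n+q-1)+i(q-1-i)$, we have for even $n$
\begin{equation}\label{eq:helgason}
\frac1{r_n}=p_q\big(n(n+q-1)\big)\,r_n,\qquad p_q(z)=\prod_{i=1,3,\dots,q-2}\Big(1+\frac{z}{i(q-1-i)}\Big).
\end{equation}
This is Helgason's inversion formula \cite[Chapter~III]{He}. The polynomial $p_q$ has degree $(q-1)/2$. Finally, the heat kernel $k_t$ of the sphere satisfies, for each integer $i\ge0$ (see \cite{Gr}),
\begin{equation}\label{eq:timeder}
|\partial_t^ik_t(x,y)|\ls t^{-i-q/2}\exp\big(-c\,d(x,y)^2/t\big),\qquad0<t\le1.
\end{equation}

\end{document}
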